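# Divergence in $L^p$ of the Hilbert space regulator for locally controlled neutral heat equations in dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Banach space, approximate controls for a neutral integro-differential equation with memory are built from the nonlinear operator $(\lambda I+\Psi\mathscr J)^{-1}$, where $\Psi$ is the controllability Gramian and $\mathscr J$ is the duality mapping. We ask whether $\mathscr J$ can be left out when the state space is $L^p(\Omega)$. For heat equations with sectorial memory in dimension $d\ge2$, and a control region $\omega$ with one regular boundary point inside $\Omega$, the answer is no for every $p\in(1,\infty)\setminus\{2\}$. We treat operator kernels with the control operator $1_\omega$, and scalar kernels with a large class of localized control operators. We first show that the linear regulator, magnified near $\omega$, converges to the Fourier projection onto an ellipsoid. Using Fefferman's theorem, we deduce that no linear control law whose $L^2$ regulator cost is optimal up to a constant factor stays bounded in $L^p$ as $\lambda\to0$. For scalar kernels, the linear regulator does converge in the Dirichlet Sobolev spaces of order $0\le s\le1$. If $0<d(1/2-1/p)\le1$, this number is then the exact smoothness of the targets that restores convergence in $L^p$. We end with a semilinear version for bounded nonlinearities and an example from heat conduction.

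*Key words:* approximate controllability, neutral integro-differential equation, duality mapping, controllability Gramian, ball multiplier.

*Mathematics Subject Classification (2020):* 93B05, 45K05, 42B15, 49N10.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary, let $A$ be its Dirichlet Laplacian, and let $\mathbb U$ be a Hilbert space. On $J=[0,T]$ we consider

$$
\begin{cases}
\dfrac{d}{dt}\Big[w(t)+\displaystyle\int_{-\infty}^tG(t-s)w(s)\,ds\Big]=Aw(t)+\displaystyle\int_{-\infty}^tN(t-s)w(s)\,ds+Bu(t)+f(t,w_t),\\[2mm]
w_0=\psi .
\end{cases}\tag{1.1}
$$

Here $w_t$ is the history of $w$ at time $t$, the kernels $G$ and $N$ are operator valued, and $u\in L^2(J;\mathbb U)$. The operator $B\in\mathcal L(\mathbb U;L^2(\Omega))$ takes values supported in a region $\omega\subset\Omega$.

Such equations describe heat conduction in materials with fading memory [7, 23]. Their resolvent family was constructed by dos Santos, Henríquez and Hernández [10]. Approximate controllability of heat equations with scalar memory is proved in [2, 17].

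There is a standard way to produce approximate controls. Let $L$ map a control to the final state of the linear system started from rest, and put $\Psi=LL^*$. For a target $y$, one minimizes $\|y-Lu\|^2+\lambda\|u\|^2$. In a Hilbert space the resulting error is

$$\lambda(\lambda I+\Psi)^{-1}y.\tag{1.2}$$

This is the linear regulator of [3], also known as the penalized Hilbert uniqueness method [4]. In a suitable reflexive Banach space, with duality mapping $\mathscr J$, the error is

$$\lambda(\lambda I+\Psi\mathscr J)^{-1}y.\tag{1.3}$$

It tends to zero for all $y$ exactly when the system is approximately controllable, see Mahmudov [21]. Arora and Nandakumaran [1] developed this method for neutral equations and applied it to heat conduction with states in $L^p$ and controls in $L^2$. It has since been extended to inclusions [18]. Nonquadratic functionals were used earlier for the heat equation in $L^p$ by Fabre, Puel and Zuazua [13].

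In the setting of the application in [1], both formulas make sense for the same target. The first requires solving a linear equation and the second a nonlinear one. Moreover, $\Psi$ is built from heat kernels, which behave well on every $L^p$. This suggests a question: *is the duality mapping needed, or does (1.2) already tend to zero in $L^p$?*

For waves and other time-reversible systems, controls of Hilbert type are known to preserve Sobolev regularity [9, 12]. For the heat equation, there are estimates of the control cost [15] and descriptions of reachable states as holomorphic functions [8, 25]. We know of no result that decides the question above, even for $G=N=0$.

We show that the duality mapping is needed. The precise hypotheses are the sectorial condition (Cd) and either (H1) (operator kernels, $B=1_\omega$) or (H2) (scalar kernels, general localized $B$). Both (H1) and (H2) require one regular boundary point of $\omega$ in $\Omega$. Theorem 3.3 shows that, near this point, the linear regulator acts as a sharp frequency cutoff on an ellipsoid. Theorem 3.4 deduces that (1.2) is unbounded in $L^p$ as $\lambda\to0$, for every $1<p<\infty$ with $p\neq2$. The same holds for every linear law that is optimal for the $L^2$ regulator problem up to a constant factor. Under (H2), Theorem 3.5 proves convergence in Sobolev norms of order at most one. Corollary 3.6 then gives the exact smoothness needed for $L^p$ convergence when $0<d(1/2-1/p)\le1$.

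The final obstruction is Fefferman's ball multiplier theorem [14]. Transferring it by rescaling is an idea of Mityagin [22] and of Kenig, Stanton and Tomas [19], who treated eigenfunction expansions of differential operators. There the limiting multiplier is read off from the principal symbol. The Gramian is smoothing away from $\omega$, so no such symbol is available, and most of our work goes into finding the multiplier.

## 2. Preliminaries

Put $\mathbb H=L^2(\Omega)$ and $\mathbb H^s=D((-A)^{s/2})$, so that $\mathbb H^1=H_0^1(\Omega)$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\mathcal S(t)$ for the semigroup generated by $A$. The heat semigroup of $\mathbb R^d$ is $e^{t\Delta}$, and $(k*v)(t)=\int_0^tk(t-s)v(s)\,ds$. Spaces are complex. When all the operators are real, our results also hold for real targets, by separating real and imaginary parts.

We use three known theorems.

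- **Fefferman [14].** If $d\ge2$, $1<p<\infty$ and $p\ne2$, the indicator function of a ball is not a Fourier multiplier of $L^p(\mathbb R^d)$. By a linear change of variables, neither is that of an ellipsoid.
- **Null controllability [16, 20].** The Dirichlet heat equation in $\Omega$ can be steered from any state in $\mathbb H$ to zero, in any positive time, by an $L^2$ control supported in any given nonempty open set.
- **Douglas [11].** For bounded Hilbert space operators with the same target space, $\operatorname{Ran}X\subset\operatorname{Ran}Y$ if and only if $XX^*\le CYY^*$ for some $C$.

### 2.1. Resolvent operator

The following condition is assumed throughout. It follows from conditions (Cd2) and (Cd3) of [1] on the space $\mathbb H$.

**(Cd)** The Laplace transforms of $G$ and $N$ exist and extend analytically to a set $\Lambda=\{|z|>r_0,\ |\arg z|<\nu\}$ with $\nu\in(\pi/2,\pi)$, and

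$$\|\widehat G(z)\|_{\mathcal L(\mathbb H)}+\|\widehat N(z)\|_{\mathcal L(D(A);\mathbb H)}\to0\qquad\text{as }|z|\to\infty\text{ in }\Lambda .$$

Under (Cd), the operator $(z\widehat G(z)-\widehat N(z))(z-A)^{-1}$ tends to zero in norm. After increasing $r_0$, a Neumann series gives

$$F(z):=\big(z+z\widehat G(z)-A-\widehat N(z)\big)^{-1}=(z-A)^{-1}(I+E(z)),$$

where $\|E(z)\|\le1$ on $\Lambda$ and $\|E(z)\|\to0$ as $|z|\to\infty$. As in [1, 10], the resolvent operator is the inverse Laplace transform

$$\mathscr R(t)=\frac1{2\pi i}\int_\Gamma e^{zt}F(z)\,dz\quad(t>0),\qquad \mathscr R(0)=I.\tag{2.1}$$

Here $\Gamma$ is the boundary of $\{|z|>r,\ |\arg z|<\nu'\}$, oriented upwards, with $r>r_0$ and $\pi/2<\nu'<\nu$.

**Lemma 2.1.**

(a) *$\mathscr R$ is bounded on $J$, $\mathscr R(T)\mathbb H\subset D(A)$, and $\|\mathscr R(t)-\mathcal S(t)\|\to0$ as $t\to0$.*

(b) *For every $\kappa>0$ there is $C_\kappa$ such that*

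$$\int_0^T\|(\mathscr R(t)^*-\mathcal S(t))y\|^2dt\le\kappa\|(-A)^{-1/2}y\|^2+C_\kappa\|A^{-1}y\|^2,\qquad y\in\mathbb H.$$

(c) *The map $h\mapsto\int_0^T\mathscr R(T-t)h(t)\,dt$ is bounded from $L^2(J;\mathbb H)$ to $\mathbb H^1$.*

*Proof.* The difference $\mathscr R-\mathcal S$ is given by (2.1) with $(z-A)^{-1}E(z)$ in place of $F(z)$. For small $t$, the choice $r=1/t$ bounds its norm by $C\sup_{|z|\ge1/t}\|E(z)\|$. A fixed contour shows that $\mathscr R$ is exponentially bounded for the remaining $t$. Since $AF(z)$ is bounded on $\Lambda$, (a) follows.

For large $\gamma$, the Laplace transform of $(\mathscr R^*-\mathcal S)y$ on $\operatorname{Re}z=\gamma$ is $E(\bar z)^*(z-A)^{-1}y$. By Plancherel's theorem, the integral in (b) is at most

$$C\int_{\mathbb R}\|E(\gamma-i\tau)\|^2\,\|(\gamma+i\tau-A)^{-1}y\|^2d\tau .$$

The spectral theorem gives

$$\int_{\mathbb R}\|(\gamma+i\tau-A)^{-1}y\|^2d\tau\le\pi\|(-A)^{-1/2}y\|^2,\qquad \|(\gamma+i\tau-A)^{-1}y\|\le\|A^{-1}y\|.$$

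We use the first bound for large $|\tau|$, where $E$ is small, and the second on the remaining bounded interval. This proves (b). It follows that $\int_0^T\|\mathscr R(t)^*y\|^2dt\le C\|(-A)^{-1/2}y\|^2$, which is the dual form of (c). ∎

### 2.2. Mild solution and controllability operators

Put $f_1(t)=-\int_{-\infty}^0G(t-s)\psi(s)\,ds$ and $f_2(t)=\int_{-\infty}^0N(t-s)\psi(s)\,ds$. Following [1], a *mild solution* of (1.1) is a function with $w_0=\psi$ and $w|_J\in C(J;\mathbb H)$ such that

$$w(t)=\mathscr R(t)\psi(0)+\int_0^t\mathscr R(t-s)\big[Bu(s)+f(s,w_s)+f_1'(s)+f_2(s)\big]ds,\qquad t\in J.$$

For $\lambda>0$, define

$$Lu=\int_0^T\mathscr R(T-t)Bu(t)\,dt,\qquad\Psi=LL^*,\qquad P_\lambda=\Psi(\lambda I+\Psi)^{-1}.$$

Thus $0\le P_\lambda\le I$, and (1.2) equals $y-P_\lambda y$. By Lemma 2.1(c), $\Psi$ is bounded from $\mathbb H$ to $\mathbb H^1$. The corresponding operators for $G=N=0$ are denoted by $L^\circ,\Psi^\circ,P_\lambda^\circ$.

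**Lemma 2.2.** *For all $y$ and $u$,*

$$\langle(I-P_\lambda)y,y\rangle=\min_{u'}\big\{\|y-Lu'\|^2+\lambda\|u'\|^2\big\},\tag{2.2}$$

$$\langle P_\lambda y,y\rangle=\min_v\big\{\|y-v\|^2+\lambda^{-1}\|L^*v\|^2\big\},\tag{2.3}$$

$$|\langle Lu,y\rangle|^2\le\big(\|Lu\|^2+\lambda\|u\|^2\big)\,\langle P_\lambda y,y\rangle .\tag{2.4}$$

*Proof.* The Euler equations give the minimizers $u'=L^*(\lambda I+\Psi)^{-1}y$ and $v=(I-P_\lambda)y$. Substitution gives (2.2) and (2.3). For (2.4), apply the Cauchy–Schwarz inequality to $\langle Lu,y\rangle=\langle Lu,y-v\rangle+\langle u,L^*v\rangle$ with this $v$. ∎

**Definition 2.3.** A family of linear maps $K_\lambda:\mathbb H\to L^2(J;\mathbb U)$ is a *quasi-optimal linear law* if there is $C_0\ge1$ such that

$$\|y-LK_\lambda y\|^2+\lambda\|K_\lambda y\|^2\le C_0\langle(I-P_\lambda)y,y\rangle\qquad\text{for all }y\in\mathbb H,\ \lambda>0.\tag{2.5}$$

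The linear regulator $K_\lambda=L^*(\lambda I+\Psi)^{-1}$ has $C_0=1$ and $LK_\lambda=P_\lambda$. The spectral truncation $K_\lambda=L^*\Psi^{-1}1_{[\lambda,\infty)}(\Psi)$ has $C_0=2$. For it, $LK_\lambda y$ is a partial sum of the expansion of $y$ in eigenfunctions of $\Psi$.

Let $\mathcal K=\{k\in L^1(J):tk(t)\in L^\infty(J)\}$. Since $t(k*l)=(tk)*l+k*(tl)$, this is a Banach algebra under convolution, with norm $\|k\|_1+\|tk\|_\infty$.

**Assumption 2.4.** We work under one of the following hypotheses.

- **(H1)** $\mathbb U=\mathbb H$, and $B$ is multiplication by $1_\omega$ for a measurable set $\omega$. At some $x_0\in\Omega$, the indicator functions of $(\omega-x_0)/\varepsilon$ converge in $L^1_{\rm loc}$ to that of a half-space as $\varepsilon\to0$.
- **(H2)** $G(t)=k_1(t)I$ and $N(t)=k_2(t)A+k_3(t)I$ with real $k_j$. The functions $k_1,k_2$ are absolutely continuous on $J$, and $k_1',k_2',k_3\in\mathcal K$. The set $\omega$ is open and
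$$C_c^\infty(\omega)\subset\operatorname{Ran}B\subset L^2(\omega).$$
Near some $x_0\in\Omega\cap\partial\omega$, the set $\omega$ is one side of a $C^1$ hypersurface.

Hypothesis (H1) puts no further condition on the kernels. By De Giorgi's structure theorem, its geometric condition holds whenever $\omega$ has finite perimeter and $0<|\omega|<|\Omega|$. Hypothesis (H2) allows $B=1_\omega$, smooth cutoff functions, and smoothing operators such as the one in Section 5. In both cases we choose coordinates so that $x_0=0$ and the tangent half-space of $\omega$ is $\{x_1<0\}$.

### 2.3. Scalar kernels

Assume (H2), and let $B^\dagger\varphi$ be the preimage of $\varphi$ of least norm. By the closed graph theorem, for each compact $Z\subset\omega$ there are $m$ and $C$ such that

$$\|B^\dagger\varphi\|\le C\|\varphi\|_{H^m}\qquad\text{for all smooth }\varphi\text{ supported in }Z.\tag{2.6}$$

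**Lemma 2.5.** *Under (H2) there is $C>0$ such that:*

(a) $C^{-1}\Psi^\circ\le\Psi\le C\Psi^\circ$;

(b) $\|\mathcal S(T/2)y\|^2\le C\langle\Psi y,y\rangle$ *for* $y\in\mathbb H$;

(c) $\operatorname{Re}\langle\Psi y,y\rangle_{\mathbb H^1}\ge-C\langle\Psi y,y\rangle$ *for* $y\in\mathbb H^1$.

*Proof.* **Step 1 (comparison with the heat equation).** Each eigenfunction of $A$ is an eigenfunction of $\mathscr R(t)$ with a real eigenvalue, so $\mathscr R(t)^*=\mathscr R(t)$. By density, in (a) and (c) we may take $y$ to be a finite sum of eigenfunctions. By uniqueness of the Laplace transform, $v=\mathscr R(\cdot)y$ is then the $C^1$ solution of the finite-dimensional problem

$$v'+k_1(0)v+(k_1'-k_3)*v=Av+k_2*Av,\qquad v(0)=y.$$

We remove the last term by the device known as MacCamy's trick. Let $r$ solve $r+k_2*r=k_2$. It is continuous, and $r'=k_2'-k_2(0)r-k_2'*r\in\mathcal K$. Apply $I-r*$ to the equation and use $r*v'=r(0)v+r'*v-r(t)y$. This gives

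$$Av=v'+cv+q*v+r(t)y,\tag{2.7}$$

where $c=k_1(0)-r(0)$ and $q=(I-r*)(k_1'-k_3)-k_1(0)r-r'\in\mathcal K$. Differentiation shows that the solution is

$$v=v_0-r*v_0,\qquad v_0=\sum_{j\ge0}(-q)^{*j}*\Big(\frac{t^j}{j!}e^{-ct}\mathcal S(t)y\Big).$$

Put $a(t)=e^{-ct}B^*\mathcal S(t)y$ and $b(t)=B^*v(t)$. With $k_0=\sum_{j\ge1}T^j|q|^{*j}/j!$ and $k=k_0+|r|+|r|*k_0\in\mathcal K$, we obtain

$$\|b(t)-a(t)\|\le(k*\|a(\cdot)\|)(t),\qquad t\in J.\tag{2.8}$$

Choose $\gamma$ with $\int_0^Te^{-\gamma t}k(t)\,dt\le1/2$. Young's inequality gives $\|e^{-\gamma t}(b-a)\|_{L^2}\le\frac12\|e^{-\gamma t}a\|_{L^2}$. Hence $\|a\|_{L^2}$ and $\|b\|_{L^2}$ are comparable. Now $\|b\|_{L^2}^2=\langle\Psi y,y\rangle$, and $\|a\|_{L^2}^2$ is comparable to $\langle\Psi^\circ y,y\rangle$. This proves (a).

**Step 2 (observability).** Let $0<\tau\le T$ and $y\in\mathbb H$, and fix a ball $\omega_0\Subset\omega$. Let $w$ be a trajectory of the heat equation that starts at $y$, has its control supported in $[\tau/3,2\tau/3]\times\overline{\omega_0}$, and vanishes for $t\ge2\tau/3$. Take $\chi\in C_c^\infty(\omega)$ equal to one near $\overline{\omega_0}$. Take a smooth $\vartheta(t)$ equal to one for $t\le\tau/3$ and to zero for $t\ge2\tau/3$.

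The function $\tilde w=(1-\chi)w+\chi\vartheta\mathcal S(\cdot)y$ joins $y$ to $0$. By interior regularity, $h=(\partial_t-\Delta)\tilde w$ belongs to $C_c^\infty((0,\tau)\times\omega)$. Since

$$\mathcal S(\tau)y=-\int_0^\tau\mathcal S(\tau-t)BB^\dagger h(t)\,dt,$$

(2.6) gives $\operatorname{Ran}\mathcal S(\tau)\subset\operatorname{Ran}L^\circ$. Douglas's theorem and (a) now yield (b), as well as

$$\operatorname{Ran}\mathcal S(\tau)\subset\operatorname{Ran}L,\qquad 0<\tau\le T.\tag{2.9}$$

**Step 3 (energy inequality).** We return to the notation of Step 1. By (b), $\|a(t)\|\le C\|b\|_{L^2}$ for $t\ge T/2$. The kernel $k$ is integrable on $J$ and bounded on $[T/2,T]$, so (2.8) gives $\|b(T)\|\le C\|b\|_{L^2}$. By (2.7),

$$
\begin{aligned}
\operatorname{Re}\langle\Psi y,Ay\rangle&=\operatorname{Re}\int_0^T\langle b,\ b'+cb+q*b+r(t)b(0)\rangle\,dt\\
&\le\tfrac12\|b(T)\|^2-\tfrac12\|b(0)\|^2+C\|b\|_{L^2}^2+C\|b\|_{L^2}\|b(0)\|\ \le\ C'\|b\|_{L^2}^2 .
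\end{aligned}
$$

Since $\langle\Psi y,y\rangle_{\mathbb H^1}=-\langle\Psi y,Ay\rangle$, this is (c). ∎

## 3. Linear control system

In this section $f=0$ and $\psi=0$. We first study the free heat equation with a half-space as control region. We then transfer the estimates to (1.1) and draw the consequences in $L^p$.

### 3.1. Wave packets and a half-space

Write $x=(x_1,x')$, with dual variables $(\xi,\eta)\in\mathbb R\times\mathbb R^{d-1}$. Put

$$\rho(\xi,\eta)=\sqrt{\xi^2+2|\eta|^2},\qquad\widehat{\Pi\phi}=1_{\{\rho<1\}}\,\widehat\phi,$$

where the hat denotes the Fourier transform. Let $\mathcal D$ consist of the functions $\phi$ with $\widehat\phi\in C_c^\infty(\{\eta\ne0\})$. Let $\mathcal D_-$ and $\mathcal D_+$ be the subspaces where $\rho<1$, respectively $\rho>1$, on $\operatorname{supp}\widehat\phi$. They are dense in the range and the kernel of $\Pi$, respectively.

**Lemma 3.1.** *Let $\phi\in\mathcal D$, and suppose that $0<\alpha<\rho<\beta$ on $\operatorname{supp}\widehat\phi$. There are functions $\phi_R$, $R\ge1$, with $\|\phi_R-\phi\|_{H^m}\le C_m/R$ for every $m$, whose Fourier transforms vanish on a fixed set $\{|\eta|<\eta_0\}$, and which have the following properties. The positive constants $c,C,C_m$ do not depend on $R$ or on $t\ge0$.*

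(a) *For $0<\sigma<\pi/4$,*

$$\|e^{t\Delta}\phi_R\|_{L^2(\{x_1<-R\})}\le CRe^{-\alpha\sigma R-ct}.$$

(b) *For $\pi/4<\sigma<\pi/2$, there is a smooth solution $w_R$ of $\partial_tw+\Delta w=0$ on $[0,\infty)\times\{x_1>-R\}$ with $w_R(0)=\phi_R$ there and*

$$\|w_R(t)\|_{H^m(\{x_1>-R\})}\le C_mRe^{\beta\sigma R-ct}.$$

*Proof.* **Step 1 (change of frequency variable).** Only $\eta$ in a fixed compact subset of $\mathbb R^{d-1}\setminus\{0\}$ will occur. Substitute $\xi=\xi(\theta)=\sqrt2|\eta|\sinh\theta$. Then $\xi'(\theta)=\rho$ and $\xi^2+|\eta|^2=|\eta|^2\cosh2\theta$. For real $\theta$ and $s$,

$$\operatorname{Im}\xi(\theta+is)=\sqrt2|\eta|\cosh\theta\sin s,\qquad\operatorname{Re}\cosh2(\theta+is)=\cosh2\theta\cos2s.\tag{3.1}$$

Define

$$b_R(\tau,\eta)=\int_{\mathbb R}e^{i(\tau\theta-R\xi(\theta))}\,e^{\theta^2}\,\widehat\phi(\xi(\theta),\eta)\,d\theta .$$

The amplitude is smooth and compactly supported, so $|b_R|\le C$. If $\tau\notin[\alpha R,\beta R]$, the derivative of the phase satisfies $|\tau-R\rho|\ge c(R+|\tau|)$ on the support, while its higher derivatives are $O(R)$. Two integrations by parts give $|b_R|\le C(R+|\tau|)^{-2}$ for these $\tau$. Put

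$$h_R(\theta,\eta)=\frac{e^{-\theta^2}}{2\pi}\int_{\alpha R}^{\beta R}b_R(\tau,\eta)e^{-i\tau\theta}d\tau,\qquad\widehat{\phi_R}(\xi(\theta),\eta)=e^{iR\xi(\theta)}h_R(\theta,\eta).$$

Fourier inversion in $\theta$ gives $|\widehat{\phi_R}-\widehat\phi|\le CR^{-1}e^{-\theta^2}$. Since $e^{-\theta^2}$ decays faster than any power of $\xi$, we get $\|\phi_R-\phi\|_{H^m}\le C_m/R$. Moreover, $h_R$ is entire in $\theta$. For real $\theta$ and $0\le s\le\pi/2$,

$$|h_R(\theta-is,\eta)|\le CRe^{-\alpha sR-\theta^2},\qquad|h_R(\theta+is,\eta)|\le CRe^{\beta sR-\theta^2}.\tag{3.2}$$

**Step 2 (moving the contour).** The Fourier transform of $e^{t\Delta}\phi_R$ in $x'$ is

$$\frac1{2\pi}\int_{\mathbb R}\exp\big(i(x_1+R)\xi(\theta)-t|\eta|^2\cosh2\theta\big)\,h_R(\theta,\eta)\,\xi'(\theta)\,d\theta.\tag{3.3}$$

Let $x_1<-R$ and $\sigma<\pi/4$. By (3.1), the exponential has modulus at most one in the strip $-\sigma\le\operatorname{Im}\theta\le0$. By (3.2) we may move the contour to $\operatorname{Im}\theta=-\sigma$. There the exponential has modulus at most $e^{-c|x_1+R|-ct}$. Thus (3.3) is bounded by $CRe^{-\alpha\sigma R-c|x_1+R|-ct}$, and Plancherel's theorem in $x'$ gives (a).

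Now let $x_1>-R$ and $\pi/4<\sigma<\pi/2$. At $t=0$ we may move the contour to $\operatorname{Im}\theta=\sigma$. Define the Fourier transform of $w_R(t)$ in $x'$ as the integral (3.3) over this line, with $-t$ replaced by $t$. Since $\cos2\sigma<0$, the exponential again has modulus at most $e^{-c|x_1+R|-ct}$. Derivatives produce only powers of $\xi(\theta)$ and $\eta$, which the Gaussian in (3.2) absorbs. Hence $w_R$ is smooth, solves the backward heat equation, and satisfies (b). ∎

For general $B$ we need compactly supported versions of these solutions. Below, $L^1L^2$ stands for $L^1((0,\infty);L^2(\mathbb R^d))$.

**Lemma 3.2.** *Let $\phi\in\mathcal D_+\cup\mathcal D_-$. There are $\kappa\in(0,1/4)$, $\ell>0$ and, for large $R$, functions $v_R\in C^\infty([0,\infty)\times\mathbb R^d)$ supported in $\Sigma_R=\{t\le\ell R,\ |x|\le\ell R\}$, such that $v_R(0)\to\phi$ in $L^2$ and the following hold.*

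(a) *If $\phi\in\mathcal D_+$, then*

$$\sup_t\|v_R(t)\|_{L^2(\{x_1<-(1-\kappa)R\})}+\|(\partial_t-\Delta)v_R\|_{L^1L^2}\le e^{-(\pi/4+\kappa)R}.$$

(b) *If $\phi\in\mathcal D_-$, then $-(\partial_t+\Delta)v_R=u_R+g_R$, where $u_R$ is smooth and supported in $\Sigma_R\cap\{x_1\le-(1+\kappa)R\}$, and*

$$\sup_t\|u_R(t)\|_{H^m}\le C_me^{(\pi/4-\kappa)R}\quad\text{for every }m,\qquad\|g_R\|_{L^1L^2}\to0 .$$

*Proof.* **Step 1 (parameters).** In case (a), choose $\alpha>1$ as in Lemma 3.1. Then choose $\sigma<\pi/4$ and $\kappa$ with

$$\alpha\sigma(1-2\kappa)>\pi/4+\kappa .$$

In case (b), choose $\beta<1$ as in Lemma 3.1. Then choose $\sigma\in(\pi/4,\pi/2)$ and $\kappa$ with

$$\beta\sigma(1+5\kappa)<\pi/4-\kappa .$$

Decrease the constant $c$ of that lemma so that also $\|e^{t\Delta}\phi_R\|_{H^1}\le Ce^{-ct}$. Set $M=4/c$ and $a=2MR/\kappa$, and take $\ell\ge2M$ with $\ell^2\kappa\ge128M$.

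We use the classical Appell transformations [6]

$$(\mathcal A_\pm v)(t,x)=j^{-d/2}e^{-|x|^2/(4aj)}\,v(t/j,x/j),\qquad j=1\pm t/a .$$

The map $\mathcal A_+$ preserves solutions of $\partial_tv=\Delta v$, and $\mathcal A_-$ preserves solutions of $\partial_tv=-\Delta v$. For $0\le t\le2MR$ we have $|j-1|\le\kappa$.

Let $\chi(t,x)=\chi_0(t/R,x/R)$, where $\chi_0$ is smooth, equals one on $\{t\le M,\ |x|\le\ell/2\}$, and is supported in $\{t\le2M,\ |x|\le\ell\}$. Our choices ensure that

$$e^{-|x|^2/(4aj)}\,e^{-ct/j}\le e^{-2R}\quad\text{on the supports of the derivatives of }\chi .\tag{3.4}$$

On $\operatorname{supp}\chi$ the ratio $|x|/a$ is bounded. Hence each spatial derivative of the Gaussian is bounded there by a constant times the Gaussian.

**Step 2 (proof of (a)).** Put $R'=(1-2\kappa)R$ and $v_R=\chi\,\mathcal A_+(e^{t\Delta}\phi_{R'})$. On $\operatorname{supp}\chi$, the inequality $x_1<-(1-\kappa)R$ implies $x_1/j<-R'$. By Lemma 3.1(a), the first term in (a) is at most $CRe^{-\alpha\sigma R'}$. The second term involves only derivatives of $\chi$, so it is at most $CRe^{-2R}$ by (3.4). This gives (a) for large $R$.

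**Step 3 (proof of (b)).** Put $R'=(1+5\kappa)R$. Let $\chi_1$ be a fixed smooth function of $x_1/R$ that equals one for $x_1\ge-(1+\kappa)R$ and zero for $x_1\le-(1+2\kappa)R$. Since $1+2\kappa<(1-\kappa)(1+5\kappa)$, the function $W=\mathcal A_-w_{R'}$ is defined near the support of $\chi\chi_1$. Set

$$v_R=\chi\chi_1W,\qquad u_R=-\chi\,[\Delta,\chi_1]W,\qquad g_R=-[\partial_t+\Delta,\chi](\chi_1W).$$

Lemma 3.1(b) gives $\|u_R(t)\|_{H^m}\le C_mRe^{\beta\sigma R'}$. Together with (3.4), it also gives $\|g_R\|_{L^1L^2}\le CR^2e^{\pi R/4-2R}$. This proves (b).

In both cases $v_R(0)$ is $\phi_{R'}$ times a uniformly bounded function that tends to one pointwise. Hence $v_R(0)\to\phi$. ∎

### 3.2. The regulator near the control region

We regard $\mathbb H$ as a subspace of $L^2(\mathbb R^d)$. Operators on $\mathbb H$, and the maps $K_\lambda$, are extended by zero on its orthogonal complement. Lemma 2.2 and (2.5) remain true for $y\in L^2(\mathbb R^d)$. Define the unitary operator

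$$(V_{\varepsilon,R}\phi)(x)=\varepsilon^{-d/2}\phi(x/\varepsilon-Re_1).$$

It concentrates $\phi$ at scale $\varepsilon$, at distance $\varepsilon R$ from the tangent half-space of $\omega$.

**Theorem 3.3.** *Let $\phi\in L^2(\mathbb R^d)$, and write $V=V_{\varepsilon,R}$.*

(i) *Assume (H1) and put $\varepsilon=\sqrt\lambda\,e^{\pi R/4}$. Then*

$$\lim_{R\to\infty}\limsup_{\lambda\to0}\|V^{-1}P_\lambda V\phi-\Pi\phi\|=0.$$

(ii) *Assume (H2) and put $R=\frac2\pi\log\frac1\lambda$ and $\varepsilon=\delta/R$. Then*

$$\lim_{\delta\to0}\limsup_{\lambda\to0}\|V^{-1}P_\lambda V\phi-\Pi\phi\|=0.$$

Informally, (ii) says that at a small distance $\delta$ from $\omega$ the regulator reproduces the frequencies with $\frac\pi2\,\delta\sqrt{\xi^2+2|\eta|^2}<\log\frac1\lambda$ and discards the others.

*Proof.* Since $0\le P_\lambda\le I$ and $\mathcal D_++\mathcal D_-$ is dense, it suffices to show that, in the stated iterated limits,

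$$\langle P_\lambda V\phi,V\phi\rangle\to0\quad(\phi\in\mathcal D_+),\qquad\langle(I-P_\lambda)V\phi,V\phi\rangle\to0\quad(\phi\in\mathcal D_-).\tag{3.5}$$

**Step 1 (rescaling under (H1)).** Fix $R$ and let $\lambda\to0$, so that $\varepsilon\to0$. Write $1_R$ for the indicator function of $\{x_1<-R\}$. By (H1), $V^{-1}1_\omega V\to1_R$ strongly.

The operators $V^{-1}\mathcal S(\varepsilon^2t)V$ form the Dirichlet heat semigroup of $\Omega/\varepsilon-Re_1$, and they converge strongly to $e^{t\Delta}$. Indeed, for data in $C_c^\infty$, the maximum principle bounds the difference by the boundary values of the free solution. These are exponentially small in $\varepsilon^{-2}$, while the domain has volume $O(\varepsilon^{-d})$. By Lemma 2.1(a), also $V^{-1}\mathscr R(\varepsilon^2t)V\to e^{t\Delta}$ strongly.

**Step 2 ((H1), high frequencies).** Let $\varphi\in C_c^\infty(\mathbb R^d)$. For small $\varepsilon$, put $v=V\Delta\varphi=\varepsilon^2AV\varphi$. Then $\|(-A)^{-1/2}v\|=\varepsilon\|\nabla\varphi\|$ and $\|A^{-1}v\|=\varepsilon^2\|\varphi\|$. By Lemma 2.1(b),

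$$\varepsilon^{-2}\int_0^T\|(\mathscr R(t)^*-\mathcal S(t))v\|^2dt\to0 .$$

Also $\|\mathcal S(\varepsilon^2t)v\|\le\min\{\|\Delta\varphi\|,\|\varphi\|/t\}$. Step 1 and dominated convergence therefore give

$$\varepsilon^{-2}\|L^*v\|^2\to\int_0^\infty\|1_Re^{t\Delta}\Delta\varphi\|^2dt.$$

Since $\lambda=\varepsilon^2e^{-\pi R/2}$, formula (2.3) yields

$$\limsup_{\lambda\to0}\langle P_\lambda V\phi,V\phi\rangle\le\|\phi-\Delta\varphi\|^2+e^{\pi R/2}\int_0^\infty\|1_Re^{t\Delta}\Delta\varphi\|^2dt .$$

The integral is a quadratic form bounded by $\frac12\|\nabla\varphi\|^2$, so this inequality extends to $\varphi\in H^2(\mathbb R^d)$. For $\phi\in\mathcal D_+$ we may take $\Delta\varphi=\phi_R$, because $\widehat{\phi_R}$ vanishes near the origin. Choose $\alpha>1$ and $\sigma<\pi/4$ in Lemma 3.1(a) with $\alpha\sigma>\pi/4$. The right-hand side is then at most $CR^{-2}+CR^2e^{(\pi/2-2\alpha\sigma)R}$, which tends to zero.

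**Step 3 ((H1), low frequencies).** Let $\phi\in\mathcal D_-$. Choose $\beta<1$ and $\sigma>\pi/4$ in Lemma 3.1(b) with $\beta\sigma<\pi/4$. Let $\chi$ be a fixed smooth function of $x_1+R$ that equals one for $x_1\ge-R$ and zero for $x_1\le-R-1/2$. The function $u=-(\partial_t+\Delta)(\chi w_{R+1})=-[\Delta,\chi]w_{R+1}$ satisfies

$$u=1_Ru,\qquad\|u(t)\|\le CRe^{\beta\sigma R-ct},\qquad\int_0^\infty e^{t\Delta}u(t)\,dt=\chi\phi_{R+1}.$$

The last identity follows by integrating the derivative of $e^{t\Delta}(\chi w_{R+1}(t))$.

Define a control by $u_\varepsilon(T-t)=\varepsilon^{-2}Vu(t/\varepsilon^2)|_\Omega$. Then $\lambda\|u_\varepsilon\|^2\le e^{-\pi R/2}\int_0^\infty\|u(t)\|^2dt$. By Step 1 and dominated convergence,

$$V^{-1}Lu_\varepsilon=\int_0^{T/\varepsilon^2}V^{-1}\mathscr R(\varepsilon^2t)1_\omega Vu(t)\,dt\to\chi\phi_{R+1}.$$

Hence (2.2) gives

$$\limsup_{\lambda\to0}\langle(I-P_\lambda)V\phi,V\phi\rangle\le\|\phi-\chi\phi_{R+1}\|^2+CR^2e^{(2\beta\sigma-\pi/2)R}.$$

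This tends to zero as $R\to\infty$, which proves (i).

**Step 4 (proof of (ii)).** Inversion reverses the order of positive operators. So Lemma 2.5(a) gives $I-P_\lambda=(I+\Psi/\lambda)^{-1}\le C(I-P_\lambda^\circ)$. With (2.3), it also gives $P_\lambda\le CP_\lambda^\circ$. It is therefore enough to prove (3.5) for $P_\lambda^\circ$.

Fix $\phi\in\mathcal D_+\cup\mathcal D_-$, and take $\kappa,\ell,v_R$ from Lemma 3.2. Let $D$ be the closed ball with centre $\delta e_1$ and radius $\ell\delta$. Since $\partial\omega$ is $C^1$ near the origin, for all small $\delta$ we have

$$D\subset\Omega,\qquad Z:=D\cap\{x_1\le-\kappa\delta\}\subset\omega,\qquad D\cap\omega\subset\{x_1<\kappa\delta\}.$$

Fix such a $\delta$ and let $\lambda=e^{-\pi R/2}\to0$. The function $\tilde v(t)=Vv_R(t/\varepsilon^2)$ is supported in $D$. It vanishes for $t\ge\ell\delta^2/R$, and this time is eventually less than $T$. Moreover $\|\tilde v(0)-V\phi\|\to0$, and the rescaling preserves the $L^1L^2$ norms of source terms.

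If $\phi\in\mathcal D_+$, Duhamel's formula and Lemma 3.2(a) give

$$\|1_\omega\mathcal S(t)\tilde v(0)\|\le\|1_\omega\tilde v(t)\|+\|(\partial_t-\Delta)v_R\|_{L^1L^2}\le e^{-(\pi/4+\kappa)R}.$$

Since $B^*=B^*1_\omega$, we get $\lambda^{-1}\|(L^\circ)^*\tilde v(0)\|^2\le Ce^{-2\kappa R}$. Now (2.3) gives the first limit in (3.5).

If $\phi\in\mathcal D_-$, the function $\tilde u(t)=\varepsilon^{-2}Vu_R(t/\varepsilon^2)$ is smooth and supported in $Z$. Put $u(T-t)=B^\dagger\tilde u(t)$. Integrating the derivative of $\mathcal S(t)\tilde v(t)$, and using (2.6) and Lemma 3.2(b), we obtain

$$\|\tilde v(0)-L^\circ u\|\le\|g_R\|_{L^1L^2}\to0,\qquad\lambda\|u\|^2\le C_\delta R^{2m+4}e^{-2\kappa R}\to0 .$$

Here $m$ depends on $Z$ but not on $\lambda$. Now (2.2) gives the second limit in (3.5). ∎

### 3.3. Divergence in $L^p$ and convergence in Sobolev spaces

Put $s_p=d(1/2-1/p)$. If a function is not in $L^p$, we take its $L^p$ norm to be $+\infty$.

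**Theorem 3.4.** *Let $d\ge2$, and assume (Cd) and either (H1) or (H2). Let $K_\lambda$ be a quasi-optimal linear law and put $Q_\lambda=LK_\lambda$; for instance, $Q_\lambda=P_\lambda$. Let $1<p<\infty$ with $p\ne2$. Let $X=L^p(\Omega)$ or, if $p>2$, let $X=L^p(\Omega)\cap\mathbb H^s$ with $0\le s<s_p$. Then*

$$\lim_{\lambda\to0}\ \sup\big\{\|Q_\lambda y\|_p:\ y\in C_c^\infty(\Omega),\ \|y\|_X\le1\big\}=\infty.\tag{3.6}$$

*Suppose moreover that $p>2$, or that each $Q_\lambda$ extends to a bounded operator on $L^p(\Omega)$. Then*

$$\limsup_{\lambda\to0}\|Q_\lambda y-y\|_p=\infty$$

*for all $y$ in a residual subset of $X$.*

*Proof.* **Step 1 (a limiting operator).** Suppose that the supremum in (3.6) is at most $M$ along a sequence $\lambda_n\to0$. Apply Theorem 3.3 to a countable dense set of functions $\phi$, and use a diagonal argument. After passing to a subsequence, we find $V_n=V_{\varepsilon_n,R_n}$ with $R_n\ge1$ and $\varepsilon_nR_n\to0$ such that

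$$V_n^{-1}P_{\lambda_n}V_n\to\Pi\quad\text{strongly in }L^2(\mathbb R^d).\tag{3.7}$$

By (2.5), $\|Q_\lambda y\|^2+\lambda\|K_\lambda y\|^2\le C\|y\|^2$. We may therefore assume that $V_n^{-1}Q_{\lambda_n}V_n$ converges to an operator $Q$ in the weak operator topology.

If $\Pi\phi=\phi$, then (2.5) and (3.7) give $Q\phi=\phi$. If $\Pi\varphi=0$, then (2.4) and (3.7) give, for every $\phi$,

$$|\langle Q_{\lambda_n}V_n\phi,V_n\varphi\rangle|^2\le C\|\phi\|^2\langle P_{\lambda_n}V_n\varphi,V_n\varphi\rangle\to0 .$$

Therefore

$$Q\Pi=\Pi,\qquad\Pi Q=Q.\tag{3.8}$$

**Step 2 (its $L^p$ bound).** Let $\phi,\varphi\in C_c^\infty(\mathbb R^d)$. For large $n$, the functions $V_n\phi$ and $V_n\varphi$ belong to $C_c^\infty(\Omega)$. With $p'$ the conjugate exponent,

$$\|V_n\phi\|_p=\varepsilon_n^{-s_p}\|\phi\|_p,\qquad\|V_n\varphi\|_{p'}=\varepsilon_n^{s_p}\|\varphi\|_{p'},\qquad\|V_n\phi\|_{\mathbb H^s}\le C_\phi\,\varepsilon_n^{-s}.$$

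The last bound follows by interpolation between even integer orders. For either choice of $X$, we obtain in the limit

$$|\langle Q\phi,\varphi\rangle|\le M\|\phi\|_p\|\varphi\|_{p'}.\tag{3.9}$$

**Step 3 (averaging).** We use Rudin's method of averaging a projection [24]. Let $\tau_h$ be translation by $h$. Let $\overline Q$ be a weak operator cluster point, as $k\to\infty$, of

$$(2k)^{-d}\int_{[-k,k]^d}\tau_{-h}Q\tau_h\,dh .$$

Then $\overline Q$ still satisfies (3.8) and (3.9), and it commutes with translations. It is thus a Fourier multiplier and commutes with $\Pi$. Hence

$$\overline Q=\Pi\overline Q=\overline Q\Pi=\Pi .$$

By (3.9), the indicator function of the ellipsoid $\{\rho<1\}$ is a multiplier of $L^p(\mathbb R^d)$. This contradicts Fefferman's theorem and proves (3.6).

**Step 4 (generic targets).** The sets $\{y\in X:\|Q_\lambda y\|_p\le k\text{ for all }\lambda\le1/k\}$ are convex and symmetric. They are closed, by the $L^2$ continuity of $Q_\lambda$ and Fatou's lemma if $p>2$, and by hypothesis otherwise. By (3.6) they have empty interior. The complement of their union is the required residual set. ∎

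In the Sobolev scale the linear regulator behaves well.

**Theorem 3.5.** *Assume (Cd) and (H2), and let $0\le s\le1$. Then $\sup_{\lambda>0}\|P_\lambda\|_{\mathcal L(\mathbb H^s)}<\infty$, and $P_\lambda y\to y$ in $\mathbb H^s$ as $\lambda\to0$ for every $y\in\mathbb H^s$.*

*Proof.* By Lemma 2.5(b), $\Psi$ is injective on $\mathbb H$. The case $s=0$ then follows from the spectral theorem.

Let $y\in\mathbb H^1$ and $z_\lambda=y-P_\lambda y$. Then $z_\lambda+\lambda^{-1}\Psi z_\lambda=y$. Hence $z_\lambda\in\mathbb H^1$ and $\lambda^{-1}\langle\Psi z_\lambda,z_\lambda\rangle\le\|y\|\,\|z_\lambda\|$. Take the $\mathbb H^1$ inner product of the equation with $z_\lambda$ and use Lemma 2.5(c). This gives

$$\|z_\lambda\|_{\mathbb H^1}^2\le\operatorname{Re}\langle y,z_\lambda\rangle_{\mathbb H^1}+C\|y\|\,\|z_\lambda\|.\tag{3.10}$$

It follows that $\|z_\lambda\|_{\mathbb H^1}\le C\|y\|_{\mathbb H^1}$. Since $z_\lambda\to0$ in $\mathbb H$, it tends to zero weakly in $\mathbb H^1$. The right-hand side of (3.10) therefore tends to zero, which settles $s=1$. Interpolation and density give the remaining cases. ∎

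**Corollary 3.6.** *Assume (Cd) and (H2). Let $2<p<\infty$ with $s_p\le1$, and let $s\ge0$. Then $P_\lambda y\to y$ in $L^p(\Omega)$ for every $y\in L^p(\Omega)\cap\mathbb H^s$ if and only if $s\ge s_p$.*

*Proof.* Necessity follows from Theorem 3.4. Sufficiency follows from Theorem 3.5 and the embeddings $\mathbb H^s\subset\mathbb H^{s_p}\subset L^p(\Omega)$. ∎

For $d=2$ the corollary covers every $p\in(2,\infty)$.

**Remark 3.7.** The divergence does not come from a lack of controllability. Assume (H2), and suppose that $L$ is bounded into $L^p(\Omega)$, as it is whenever $\mathbb H^1\subset L^p(\Omega)$. By (2.9), the range of $L$ contains all eigenfunctions of $A$, so it is dense in $L^p(\Omega)$. The minimum of $\|y-Lu\|_p^2+\lambda\|u\|^2$ is therefore at most $\|y\|_p^2$ and tends to zero with $\lambda$. The error of the minimizer is (1.3), see [1, 21]. Thus (1.3) has norm at most $\|y\|_p$ and tends to zero in $L^p$ for every $y$.

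## 4. Semilinear control problem

We now return to (1.1) and use the control of [1] with $\mathscr J$ removed. We add the following hypothesis.

**(H3)** $f_1'+f_2\in L^2(J;\mathbb H)$, and there is $\gamma\in L^2(J)$ such that $\|f(t,\varphi)\|\le\gamma(t)$ for a.e. $t$ and all histories $\varphi$.

For a target $y\in\mathbb H$, the control is

$$u_\lambda=L^*(\lambda I+\Psi)^{-1}\big(y-\zeta(w)\big),\tag{4.1}$$

where

$$\zeta(w)=\mathscr R(T)\psi(0)+\int_0^T\mathscr R(T-t)\big[f(t,w_t)+f_1'(t)+f_2(t)\big]dt .$$

Existence of a mild solution under this control is the subject of [1, Theorem 4.1], with $\mathbb H$ as the state space. The next theorem applies to any choice of such solutions.

**Theorem 4.1.** *Assume (Cd), (H2) and (H3), and let $2<p<\infty$ with $s_p<1$. For $y\in L^p(\Omega)$ and $\lambda>0$, let $w^\lambda$ be a mild solution of (1.1) under the control (4.1).*

(a) *If $y\in\mathbb H^{s_p}$, then $w^\lambda(T)\to y$ in $L^p(\Omega)$ as $\lambda\to0$.*

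(b) *If $0\le s<s_p$, then $\limsup_{\lambda\to0}\|w^\lambda(T)-y\|_p=\infty$ for all $y$ in a residual subset of $L^p(\Omega)\cap\mathbb H^s$. This subset does not depend on $f$ or $\psi$.*

*Proof.* By the definition of a mild solution,

$$w^\lambda(T)=\zeta(w^\lambda)+Lu_\lambda=P_\lambda y+(I-P_\lambda)\zeta(w^\lambda).$$

By (H3) and Lemma 2.1(a),(c), the vectors $\zeta(w^\lambda)$ are bounded in $\mathbb H^1$. Since $s_p<1$, they lie in a compact subset of $\mathbb H^{s_p}$. By Theorem 3.5, $I-P_\lambda$ tends to zero uniformly on this set. Hence $\|w^\lambda(T)-P_\lambda y\|_p\to0$. Now (a) follows from Corollary 3.6 and (b) from Theorem 3.4. ∎

## 5. Application

We consider a multidimensional version of the linear heat conduction model in [1]. As there, the control operator is an integral operator with a continuous symmetric kernel, but here the kernel is localized.

**Example 5.1.** Let $d\ge2$, $0<\alpha<1$ and $\kappa,\mu>0$. Consider

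$$
\begin{cases}
\partial_t\Big[w+\displaystyle\int_0^t(t-s)^\alpha e^{-\kappa(t-s)}w(s)\,ds\Big]=\Delta w+\displaystyle\int_0^te^{-\mu(t-s)}w(s)\,ds+Bu(t)&\text{in }(0,T]\times\Omega,\\[2mm]
w=0\ \text{ on }J\times\partial\Omega,\qquad w(0)=0,
\end{cases}
$$

with $\mathbb U=L^2(\Omega)$ and

$$(Bu)(x)=\int_\Omega b(x)\,\mathcal G(x-\tilde x)\,b(\tilde x)\,u(\tilde x)\,d\tilde x .$$

Here $b\in C_c^\infty(\Omega)$ is nonnegative and $\omega=\{b>0\}$ is a ball. The function $\mathcal G$ is the continuous even convolution kernel of $(I-\Delta)^{-d}$ on $\mathbb R^d$.

**Step 1 (the hypotheses).** We have $k_1(t)=t^\alpha e^{-\kappa t}$, $k_2=0$ and $k_3(t)=e^{-\mu t}$. The Laplace transforms $\Gamma(\alpha+1)(z+\kappa)^{-\alpha-1}$ and $(z+\mu)^{-1}$ satisfy (Cd), and $k_1',k_3\in\mathcal K$. Clearly $\operatorname{Ran}B\subset L^2(\omega)$. For $\varphi\in C_c^\infty(\omega)$, the function $u=b^{-1}(I-\Delta)^d(\varphi/b)$ lies in $C_c^\infty(\omega)$ and satisfies $Bu=\varphi$. Thus (H2) holds.

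**Step 2 (the operators on $L^p$).** Let $1<p<\infty$. The operator $A$ generates an analytic semigroup on $L^p(\Omega)$, and $F(z)$ is its resolvent at a point $z+o(1)$. So (2.1), with a suitable angle, shows that $\mathscr R(t)$ is bounded on $L^p(\Omega)$, uniformly on $J$.

The operator $B=B^*$ maps $L^1(\Omega)$ boundedly into $C(\overline\Omega)$. Hence $L$ is bounded into $L^p(\Omega)$, and $\Psi$ is bounded from $L^p(\Omega)$ to $L^q(\Omega)$ for all $p,q\in(1,\infty)$. The identity

$$P_\lambda=\lambda^{-1}\Psi-\lambda^{-1}\Psi(\lambda I+\Psi)^{-1}\Psi,$$

with the inverse taken in $L^2$, shows that each $P_\lambda$ is bounded on $L^p(\Omega)$.

**Step 3 (comparison of the two controls).** Let $1<p<\infty$ and $p\ne2$. By Remark 3.7,

$$\lim_{\lambda\to0}\big\|\lambda(\lambda I+\Psi\mathscr J)^{-1}y\big\|_p=0\qquad\text{for every }y\in L^p(\Omega).$$

By Theorem 3.4,

$$\limsup_{\lambda\to0}\big\|\lambda(\lambda I+\Psi)^{-1}y\big\|_p=\infty\qquad\text{for a residual set of }y\in L^p(\Omega).$$

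## 6. Concluding remarks

In dimension $d\ge2$, under (Cd) and either (H1) or (H2), the duality mapping cannot be removed from the regulator in $L^p$ for $1<p<\infty$, $p\ne2$. The cause is the localization of the control. For $B=I$ and $G=N=0$, the operator $-\Psi^{-1}=2A(I-\mathcal S(2T))^{-1}$ is a bounded perturbation of $2A$ on $L^p$, and $P_\lambda=(I+\lambda\Psi^{-1})^{-1}$ does converge strongly to the identity there.

Theorem 3.4 does not exclude all linear laws. Under (H2) and for $p>2$, (2.9) allows one to reach $\mathcal S(\tau)y$ exactly by a linear law and then let $\tau\to0$. The theorem says that such a law cannot be quasi-optimal.

Three questions remain open. The first is the case $d=1$, which is the dimension of the example in [1]. Our argument gives no obstruction there, because intervals are multipliers of $L^p(\mathbb R)$ for $1<p<\infty$. The second is the rate of growth in (3.6), which one may compare with the known bounds for smoothed disc multipliers [5]. The third is the smoothness needed for convergence when $s_p>1$, where we have proved only that $s\ge s_p$ is necessary.
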